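# The Adaptivity Gap of Stochastic Submodular Maximization Beyond a Single Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asadpour and Nazerzadeh proved that maximizing a monotone submodular function of independent random variables over a matroid has adaptivity gap $e/(e-1)<1.582$. We show where this guarantee stops. The gap is at least $1.588$ for matchings in bipartite multigraphs, and hence for two matroids. The same bound holds for every class of independence systems that contains a non-matroid and is closed under minors, direct sums and parallel copies. For 2-extendible systems the gap is exactly $2$, the largest value possible under any downward-closed constraint. For matchings with coverage objectives it is bounded away from $2$. Finally, the gap is at least $1.588$ for one knapsack, and at least $1+2/e$ for arbitrarily many knapsacks on disjoint sets of elements.

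## 1. Introduction

A set function is submodular if the gain from adding an element can only shrink as the set grows. Coverage is the standard example. In applications such as sensor placement, a selected element may also fail. A planner who observes each outcome before making the next choice can then do better than one who commits to a set in advance.

Asadpour and Nazerzadeh (2016) showed that under a matroid constraint this advantage is at most $e/(e-1)$, and that the constant is tight. Many basic constraints are not matroids, however. Assigning devices to locations is a matching problem, and unequal prices lead to a knapsack. Their paper analyzes an adaptive policy for intersections of matroids, but bounds the adaptivity gap for one matroid only.

One might expect the constant to survive. In deterministic submodular maximization, the approximation ratio $1-1/e$ is attainable for a knapsack (Sviridenko 2004) as well as for a matroid (Calinescu et al. 2011). Nor does the failure of lossless rounding settle the question, since a deterministic instance has adaptivity gap $1$ however poorly its relaxation rounds. We show that the constant does not survive.

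### Setting

The elements are independent random variables, and the objective is a monotone submodular function of the selected outcomes. The selected set must always belong to a given downward-closed family. The **adaptivity gap** of a class of such families is the supremum of the ratio between the best adaptive and the best non-adaptive value. No computational limits are imposed.

### Contributions

We first prove that the gap is at least $1.588$ for matchings in bipartite multigraphs. The example uses only disjoint copies of the smallest non-matroid, with parallel elements. This yields a characterization: a class closed under minors, direct sums and parallel copies satisfies the $e/(e-1)$ bound **if and only if** all its members are matroids.

We then determine the gap throughout the hierarchy of $\kappa$-extendible systems (Mestre 2006), in which adding an element displaces at most $\kappa$ others. The case $\kappa=1$ is that of matroids. Already at $\kappa=2$ the gap is **exactly $2$**. Matchings are 2-extendible, and for coverage objectives we show that their gap lies strictly between these two values.

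We also prove lower bounds for knapsacks. All our lower bounds use weighted coverage functions and Bernoulli variables. We do not determine the exact gaps for matchings or knapsacks.

**Table 1. Bounds on the adaptivity gap**

| Constraint | Earlier bounds | This paper |
|---|---|---|
| One matroid | $e/(e-1)=1.5819\ldots$ | |
| Bipartite multigraph matchings; two matroids | $[e/(e-1),\,2]$ | $\ge 1.588$ (Theorem 1) |
| $\kappa$-extendible, any fixed $\kappa\ge2$ | $[e/(e-1),\,2]$ | $=2$ (Theorem 3) |
| Matchings, coverage objective | $\le 2$ | $\le 2-c$ for a constant $c>0$ (Theorem 4) |
| Any number of disjoint knapsacks | $[e/(e-1),\,2]$ | $\ge 1+2/e>1.735$ (Theorem 5) |
| One knapsack | $[e/(e-1),\,2]$ | $\ge1.588$ (Theorem 6) |

### Related Work

Gupta et al. (2017) bounded the gap by $3$ for Bernoulli variables under arbitrary prefix-closed constraints. The closest work to ours is that of Bradac et al. (2019), who improved the bound to $2$ and proved it tight. In their example, one element can exclude arbitrarily many elements of another feasible set. We borrow from it the idea of calibrating rewards so that a non-adaptive policy is indifferent among stopping times. Their factor $2$ is also the one used for knapsacks by Ghuge et al. (2021).

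Qiu and Singla (2022) extended the $e/(e-1)$ bound to systems that admit sampling with a negative dependence property called weak negative regression. We know of no earlier lower bound above $e/(e-1)$ for any class in Table 1.

Our 2-extendible system counts elements at two different rates, as do the hardness instances of Feldman et al. (2017). Our policy for matchings cuts alternating paths into short pieces, a technique used by Arora et al. (2002) and Chekuri et al. (2011).

#### Organization

Section 2 gives the definitions. Section 3 treats two matroids and proves the characterization. Section 4 treats 2-extendible systems, and Section 5 proves the upper bound for matchings. Section 6 discusses knapsacks, and Section 7 concludes.

## 2. Model

Let $X_1,\dots,X_n$ be independent non-negative random variables, each taking finitely many values. Let $f:\mathbb R_+^n\to\mathbb R_+$ be monotone and satisfy $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. An *independence system* $\mathcal I$ is a non-empty downward-closed family of subsets of $[n]$.

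A policy selects distinct elements one at a time and observes their outcomes.**Definition 1 (Value of a Policy).** A policy is feasible if its selected set always belongs to $\mathcal I$. Its value is $\mathbf E[f(\Theta)]$, where $\Theta_i=X_i$ if $i$ is selected and $\Theta_i=0$ otherwise.

We write $\mathrm{OPT_A}$ for the largest value of a feasible policy. We write $F(S)$ for the value of selecting a fixed set $S$, and put $\mathrm{OPT_{NA}}=\max_{S\in\mathcal I}F(S)$.

**Definition 2 (Adaptivity Gap).** The adaptivity gap of a class of independence systems is the supremum of $\mathrm{OPT_A}/\mathrm{OPT_{NA}}$ over instances with $\mathcal I$ in the class and $\mathrm{OPT_{NA}}>0$.

We use two published upper bounds. The gap is at most $e/(e-1)$ for matroids (Asadpour and Nazerzadeh 2016, Theorem 1). It is at most $2$ for all independence systems (Bradac et al. 2019, Theorem 1.1). The latter theorem is stated for monotone submodular functions of element–outcome pairs. It applies here through the function that maps a set of pairs $(i,x)$ to $f(\bigvee x\mathbf e_i)$.

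**Definition 3 (Coverage Instance).** There is a finite set of weighted points. Each element has a success probability and a fixed set of points, which it covers if it is selected and succeeds. The objective is the covered weight.

**Definition 4 (Extendible System).** A system $\mathcal I$ is $\kappa$-extendible if the following holds. Whenever $A\subseteq B\in\mathcal I$, $i\notin B$ and $A\cup\{i\}\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le\kappa$ satisfies $(B\setminus Y)\cup\{i\}\in\mathcal I$.

We use three operations on independence systems.

- A *minor* is obtained by deleting elements and contracting an independent set $A$. Contraction leaves the sets $S$ disjoint from $A$ with $S\cup A\in\mathcal I$.
- A *direct sum* imposes separate constraints on disjoint ground sets.
- Taking *parallel copies* replaces an element by several elements. At most one of them may be used, and it plays the role of the original in the constraint. The copies are distinct elements as far as the objective is concerned.

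## 3. The Adaptivity Gap Beyond Matroids

The main results of this section are the following.

**Theorem 1 (Two Matroids).** *The adaptivity gap for matchings in bipartite multigraphs is at least $1.588$, even for coverage instances. In particular, this holds for intersections of two partition matroids.*

**Theorem 2 (Characterization).** *Let $\mathcal C$ be a class of independence systems closed under isomorphism, minors, direct sums and parallel copies. If every member of $\mathcal C$ is a matroid, its adaptivity gap is at most $e/(e-1)$. Otherwise its gap is at least $1.588$.*

We describe a family of examples, bound both kinds of policies on it, and then choose its parameters.

### 3.1. An Example: Sweeps and Repairs

Consider a path with three edges. Using one outer edge excludes the middle edge, and using both outer edges costs no more. An adaptive policy can exploit this by trying a cheap, unreliable way to cover a point and upgrading only after a failure. We combine this saving with the repeated trials that produce the gap $e/(e-1)$.

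Fix an integer $r\ge2$ and numbers $\mu,\lambda\in(0,1)$, $\eta\in(0,1]$ and $\rho>0$. Fix also sequences
$$0=x_0<x_1<\dots<x_r=1,\qquad t_0>t_1>\dots>t_r\ge0 .$$
We require
$$(1-\eta)t_0+\eta\sum_{j=1}^r(x_j-x_{j-1})t_j\ge1, \tag{1}$$
which implies $t_0\ge1$. We also require, for all $0\le j\le r$ and $h\ge0$,
$$(1-\mu)e^{-h}+\mu(1-x_j)e^{-(1-\eta)h}+\rho(h-t_j)\ge\lambda. \tag{2}$$

**Points.** There are $N$ groups. Each has a *hub* of weight $1-\mu$ and $M$ *sites* of weight $\mu/M$. We let $M\to\infty$ first and $N\to\infty$ afterwards.

**Elements.** Each site owns the following elements.

- It has *repairs* $R_1,\dots,R_r$. Repair $R_j$ covers this site alone and succeeds with probability $(x_j-x_{j-1})/(1-x_{j-1})$. Thus $R_1,\dots,R_j$ all fail with probability $1-x_j$.
- It has *slots* $B_0,\dots,B_{r-1}$ and $B_*$. Slot $B_j$ has *intensity* $(t_j-t_r)/M$, and $B_*$ has intensity $t_r/M$. Each slot consists of $N$ elements called *sweeps*, one aimed at each group.

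A sweep $v$ in a slot of intensity $h_v$ succeeds with probability $1-e^{-h_v}$. It covers the hub of its target group and a set $A_v$ of that group's sites.

**Constraint.** The constraint is a direct sum over sites. At each site:

- at most one sweep may come from $B_*$;
- at most one sweep may come from $B_0\cup\dots\cup B_{r-1}$;
- a sweep from $B_j$ excludes the repairs $R_{j+1},\dots,R_r$.

We choose the sets $A_v$ so that a non-adaptive policy cannot steer its sweeps away from the sites it repairs. Put $\chi_v(s)=\mathbf 1[s\in A_v]-(1-\eta)$. The next lemma is proved in the appendix.

**Lemma 1 (Nearly Orthogonal Sweeps).** *For fixed $N$ and all large $M$, the sets $A_v$ can be chosen so that any distinct sweeps $v,w$ aimed at the same group satisfy*
$$\Big|\frac1M\sum_s\chi_v(s)\Big|\le M^{-1/3},\qquad \Big|\frac1M\sum_s\chi_v(s)\chi_w(s)\Big|\le M^{-1/3}.$$
*The sums run over the sites of that group.*

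### 3.2. Bounds on Non-Adaptive Policies

**Lemma 2 (Non-Adaptive Value).** *In the example, $\mathrm{OPT_{NA}}\le(1-\lambda+o(1))N$.*

*Proof.* Fix a feasible set $S$. For a site $s$, put $j(s)=j$ if $S$ uses its slot $B_j$, and $j(s)=r$ if $S$ uses none of $B_0,\dots,B_{r-1}$. The selected repairs of $s$ all fail with probability at least $1-x_{j(s)}$. The selected sweeps owned by $s$ have total intensity at most $t_{j(s)}/M$.

Let $h_g$ be the total intensity of the selected sweeps aimed at group $g$. Then
$$\sum_gh_g\le\frac1M\sum_{\text{all sites }s}t_{j(s)}\le Nt_0. \tag{3}$$

For a site $s$ of group $g$, let $H_s$ be the total intensity of the selected sweeps $v$ with $s\in A_v$. Then $H_s-(1-\eta)h_g=\sum_vh_v\chi_v(s)$, where $v$ ranges over the selected sweeps aimed at $g$. Lemma 1 and $h_v\le t_0/M$ give
$$\frac1M\sum_{s\in g}\big(H_s-(1-\eta)h_g\big)^2\le\sum_vh_v^2+h_g^2M^{-1/3}\le\frac{Nt_0^2}{M}+\frac{N^2t_0^2}{M^{1/3}}=o(1).$$

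The function $e^{-z}$ is 1-Lipschitz for $z\ge0$. By Cauchy–Schwarz, the expected uncovered weight in group $g$ is therefore at least
$$(1-\mu)e^{-h_g}+\frac\mu M\sum_{s\in g}(1-x_{j(s)})e^{-(1-\eta)h_g}-o(1).$$
Averaging (2) over the sites of $g$ shows that this is at least
$$\lambda+\rho\Big(\frac1M\sum_{s\in g}t_{j(s)}-h_g\Big)-o(1).$$
Sum over $g$ and apply (3). The error terms are uniform in $S$. ∎

### 3.3. Bounds on the Optimal Adaptive Policy

**Lemma 3 (Adaptive Value).** *In the example, $\mathrm{OPT_A}\ge(1-o(1))N$.*

*Proof.* The policy keeps a pool of available slots. It begins by giving up on $K=\lceil N^{2/3}\rceil$ groups and putting the slots $B_0$ and $B_*$ of their sites in the pool. The pool thus starts with total intensity $Kt_0\ge K$. The other groups are processed in order, as follows.

1. Take slots from the pool one at a time, selecting in each the sweep aimed at the current group, until a sweep succeeds. Halt if the pool runs out first.
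2. At each site missed by the successful sweep, select $R_1,R_2,\dots$ until one succeeds. Note that $R_r$ always succeeds.
3. For each site $s$ of the group, let $j(s)\ge0$ be the number of repairs selected. Add its slot $B_*$ to the pool, and also its slot $B_{j(s)}$ if $j(s)<r$.

This policy is feasible, and every completed group is fully covered.

Step 3 adds intensity $M^{-1}\sum_st_{j(s)}$ to the pool. By Lemma 1, the fraction of missed sites is $\eta+o(1)$. At these sites the numbers $j(s)$ are independent, and each equals $j$ with probability $x_j-x_{j-1}$. By (1) and Chebyshev's inequality, with probability tending to $1$ as $M\to\infty$, every completed group adds intensity at least $1-1/N$.

To bound the intensity consumed, take independent exponential variables $E_1,E_2,\dots$ of mean $1$. By memorylessness, we may generate the sweep outcomes by letting the $g$-th processed group succeed when the intensity aimed at it first exceeds $E_g$. For large $M$, this group consumes at most $E_g+t_0/M\le E_g+1/N$.

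On the event above, if the pool runs out at the $G$-th processed group, then
$$K+(G-1)(1-1/N)\le\sum_{g\le G}(E_g+1/N).$$
This implies $\sum_{g\le G}(E_g-1)\ge K-3$. By Kolmogorov's maximal inequality, the probability that this holds for some $G\le N$ is at most $N/(K-3)^2=o(1)$. Hence $N-K$ groups are covered with probability $1-o(1)$. ∎

Lemmas 2 and 3 give the following.

**Proposition 1 (Gap of the Example).** *Under (1) and (2), the examples have $\sup\mathrm{OPT_A}/\mathrm{OPT_{NA}}\ge1/(1-\lambda)$.*

### 3.4. Proof of Theorem 1

Take $r=2$. At each site, the constraint is that of matchings in a three-edge path together with a separate edge, with parallel copies.

- The first edge of the path is $R_1$.
- The copies of the middle edge are the sweeps in $B_0$.
- The copies of the third edge are $R_2$ and the sweeps in $B_1$.
- The copies of the separate edge are the sweeps in $B_*$.

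The resulting multigraph is bipartite. Choose
$$\mu=0.3,\quad\eta=\rho=\tfrac13,\quad x_1=\tfrac12,\quad(t_0,t_1,t_2)=(1.1199,\ 0.8895,\ 0.6309),\quad\lambda=0.3703 .$$
Condition (1) holds with equality, since $4t_0+t_1+t_2=6$.

For (2), we use the fact that $Ae^{-z}+\alpha z\ge\alpha(1+\ln(A/\alpha))$ for all $A,\alpha>0$ and all real $z$. Write $h/3=\alpha h+\beta\cdot(2h/3)$, where $(\alpha,\beta)$ is $(0.24,0.14)$, $(0.28,0.08)$ or $(1/3,0)$ for $j=0,1,2$, respectively. Then
$$0.7e^{-h}+0.3(1-x_j)e^{-2h/3}+h/3$$
is at least
$$\begin{aligned}
j=0:&\quad 0.24\big(1+\ln\tfrac{35}{12}\big)+0.14\big(1+\ln\tfrac{15}{7}\big)>0.7436,\\
j=1:&\quad 0.28\big(1+\ln\tfrac52\big)+0.08\big(1+\ln\tfrac{15}8\big)>0.6668,\\
j=2:&\quad \tfrac13(1+\ln2.1)>0.5806 .
\end{aligned}$$
The three right-hand sides equal $\lambda+t_j/3$, so (2) holds. Proposition 1 gives a gap of at least $1/0.6297>1.588$. ∎

### 3.5. Proof of Theorem 2

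We need a standard fact (see Schrijver 2003, Chapter 39). A proof is included in the appendix.

**Lemma 4 (The Smallest Non-Matroid).** *Every independence system that is not a matroid has a minor isomorphic to the system of matchings of a three-edge path.*

If $\mathcal C$ consists of matroids, the theorem of Asadpour and Nazerzadeh applies. Otherwise, by Lemma 4, $\mathcal C$ contains the matchings of a three-edge path, and hence those of a single edge. By closure under parallel copies and direct sums, it contains every system used in Section 3.4. ∎

## 4. The Adaptivity Gap of 2-Extendible Systems

**Theorem 3 (Extendible Systems).** *For every $\kappa\ge2$, the adaptivity gap of $\kappa$-extendible systems is exactly $2$. The lower bound holds for coverage instances in which all elements have the same success probability.*

The upper bound is that of Bradac et al. For the lower bound, we face the following difficulty. A non-adaptive policy can start from one branch of the adaptive decision tree and trade two of its elements for an element from elsewhere. Almost all elements of a branch must therefore remain valuable, including those selected last. We arrange this by introducing new points in every round.

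### 4.1. A Tight Example

Fix a rational $p\in(0,1/2]$, a number $p'\in(p,1)$, and positive integers $T$ and $m$ with $pm$ integral. Put $q=1-p$.

A *history* is a sequence $h=(J_1,\dots,J_\ell)$ of subsets of $[m]$, each of size $pm$, where $0\le\ell\le T$. We write $h^i$ for its prefix of length $i$.

**Points.** A point is a pair $(b,\varphi)$. Here $b\in\{0,\dots,T-1\}$ is its birth time, and $\varphi$ assigns a label in $[m]$ to every history of length less than $T$. For each $b$, a total weight of $1$ is spread uniformly over all $\varphi$. We may thus treat the labels as independent uniform variables.

The point $(b,\varphi)$ is *alive* at $h=(J_1,\dots,J_\ell)$ if $b\le\ell$ and $\varphi(h^i)\notin J_{i+1}$ for all $b\le i<\ell$.

**Elements.** There is an element $(h,j)$ for each history $h$ of length less than $T$ and each $j\in[m]$. It succeeds with probability $p'$. Its set consists of the points alive at $h$ with $\varphi(h)=j$.

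**Constraint.** For a history $H$ of length $T$, the *branch* $P_H$ consists of the $mT$ elements $(H^i,j)$ with $i<T$. A set $S$ is feasible if
$$|S\cap P_H|+2|S\setminus P_H|\le mT\quad\text{for some }H. \tag{4}$$

This family is downward closed and contains every branch. To see that it is 2-extendible, take $A,B,i$ as in Definition 4. If $|B\setminus A|\le2$, let $Y=B\setminus A$. Otherwise let $Y$ be any two elements of $B\setminus A$. For a history $H$ that certifies $B$, removing $Y$ lowers the left side of (4) by at least $2$, and adding $i$ raises it by at most $2$.

### 4.2. Bounds on the Two Kinds of Policies

**Lemma 5 (Adaptive Value).** *As $m\to\infty$ with the other parameters fixed, $\mathrm{OPT_A}\ge T-1/p-o(1)$.*

*Proof.* Start at the empty history. At history $h$, select all $m$ elements $(h,j)$. If at least $pm$ succeed, append to $h$ a set of exactly $pm$ successful indices. Otherwise halt. The selected set lies in a branch and is therefore feasible.

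Since $p'>p$, the policy completes $T$ rounds with probability $1-o(1)$. Every point that is not alive at the final history has then been covered. The points still alive have weight $\sum_bq^{T-b}\le1/p$. ∎

**Lemma 6 (Non-Adaptive Value).** *Every feasible set $S$ satisfies*
$$F(S)\le\frac{p'}p\,T\Big(\frac1{(1+q)^2}+\frac{1+p}4\Big).$$

*Proof.* Let $H=(J_1,\dots,J_T)$ certify $S$ in (4). For a point $u$, let $a_u$ be the number of elements of $S$ whose sets contain $u$. Below, integrals are weighted sums over points.

For each integer $a\ge0$, the function $1-(1-z)^a$ is concave on $[0,1]$ and vanishes at $0$. Hence
$$F(S)\le\frac{p'}{p}\int(1-q^{a_u}).$$

Let $G$ be a geometric variable on $\{1,2,\dots\}$ with parameter $p$, and put
$$\gamma=\mathbf E[q^G]=\frac q{1+q}\le\frac12 .$$
Let $n_u$ be the number of elements of $P_H$ whose sets contain $u$, plus an independent copy of $G$ if $u$ is alive at $H$. Each label $\varphi(H^i)$ falls in $J_{i+1}$ independently with probability $p$. So for a random point with any fixed birth time, $n_u$ is distributed as $G$.

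For integers $a,n\ge0$, Bernoulli's inequality gives $1-q^a\le1-q^n+pq^n(a-n)$. Moreover,
$$\mathbf E[1-q^G-pGq^G]=1-\frac q{1+q}-\frac q{(1+q)^2}=\frac1{(1+q)^2}.$$
It follows that
$$\int(1-q^{a_u})\le\frac T{(1+q)^2}+\sum_{v\in S}c_v,\qquad\text{where } c_v=p\int_{u\text{ in the set of }v}\mathbf E[q^{n_u}]. \tag{5}$$

We now bound $c_v$ for $v=(h,j)$, where $h$ has length $\ell$. For each $b\le\ell$, the points of this element born at time $b$ have weight $q^{\ell-b}/m$.

*Elements on the branch.* Suppose $h=H^\ell$. For a point of $v$ born at time $b$, we have $n_u=\ell-b+1$ if $j\in J_{\ell+1}$. If $j\notin J_{\ell+1}$, then $n_u$ is distributed as $\ell-b+1+G$. Since $p\sum_{a\ge0}q^{2a+1}=\gamma$, we obtain
$$c_v\le\frac\gamma m\le\frac1{2m}\quad\text{if }j\in J_{\ell+1},\qquad c_v\le\frac{\gamma^2}m\le\frac1{4m}\quad\text{otherwise}.$$
The first case applies to exactly $pmT$ elements.

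*Elements off the branch.* Let $d<\ell$ be the length of the longest common prefix of $h$ and $H$. Condition on a point born at time $b$ lying in the set of $v$.

If $b>d$, the conditioning involves no label along $H$, so $\mathbf E[q^{n_u}]=\gamma\le1/2$.

If $b\le d$, the point is alive at $H^d$. Its label there is uniform on a set of size $qm$, and so lies in $J_{d+1}$ with probability at most $p/q$. Its later labels along $H$ are unaffected by the conditioning. Therefore
$$\mathbf E[q^{n_u}]\le q\Big(\frac pq+\Big(1-\frac pq\Big)\gamma\Big)=\frac{q+p^2}{1+q}\le\frac12,$$
where the last step uses $p\le1/2$.

Summing over birth times gives $c_v\le\frac p{2m}\sum_{a\ge0}q^a=\frac1{2m}$.

These bounds and (4) yield
$$\sum_{v\in S}c_v\le\frac{|S\cap P_H|+pmT+2|S\setminus P_H|}{4m}\le\frac{(1+p)T}4 .$$
Substituting in (5) proves the lemma. ∎

### 4.3. Proof of Theorem 3

Let $m\to\infty$, then $T\to\infty$, and then $p'\downarrow p$. By Lemmas 5 and 6, the gap is at least
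$$\Big(\frac1{(2-p)^2}+\frac{1+p}4\Big)^{-1},$$
which tends to $2$ as $p\to0$. A 2-extendible system is $\kappa$-extendible for every $\kappa\ge2$. ∎

## 5. A Non-Adaptive Policy for Matchings

In a matching, long alternating paths allow exchanges at a rate close to one for one. We use this to show that no coverage example for matchings reaches the gap of Theorem 3. The constant below is very small, and we make no attempt to optimize it.

**Theorem 4 (Matchings).** *There is an absolute constant $c>0$ such that $\mathrm{OPT_A}\le(2-c)\mathrm{OPT_{NA}}$ for every coverage instance whose feasible sets are the matchings of a multigraph.*

A *walk* is a run of an optimal adaptive policy on simulated outcomes. We consider two randomized non-adaptive policies.

**Policy I** selects the edges of one walk. This is the policy of Gupta et al. (2017) and Bradac et al. (2019).

**Policy II** proceeds as follows.

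1. Draw two independent walks, with matchings $S$ and $S'$. The components of $S\triangle S'$ are paths and cycles.
2. In each component with $\ell>200$ edges, order the edges cyclically and delete $\lceil\ell/200\rceil$ nearly equally spaced ones, with a uniformly random rotation.
3. From each remaining connected piece, take its $S$-edges or its $S'$-edges by an independent fair coin. Add $S\cap S'$.

The result is a matching. Each edge is deleted with probability at most $0.01$, and each piece has at most $200$ edges.

*Proof of Theorem 4.* Fix a point $u$, and let $p_i$ be the probability that element $i$ covers $u$ if selected. Call $i$ *large* if $p_i>\varepsilon:=1/20000$, and *small* otherwise. Let $z$ be the probability that the optimal policy covers $u$. Let $b$ be the probability that it first covers $u$ with a large element.

Given numbers $s_i\in[0,1]$, put $w(s)=\mathbf E[1-\prod_{i\in S}(1-s_i)]$, where $S$ is the set chosen by a walk. Index the elements of the walk by $t=1,2,\dots$, up to and including the first whose simulated outcome covers $u$, if there is one. Let $Q_t=\prod_{i\le t}(1-s_i)$.

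Give each element $i$ an independent coin that fires with probability $s_i$. Consider the first step at which either a coin fires or the simulation covers $u$. As in Bradac et al., this gives
$$w(s)\ge\mathbf E\sum_ts_tQ_{t-1},\qquad z\le\mathbf E\sum_t(p_t+s_t-p_ts_t)Q_{t-1}. \tag{6}$$

*Policy I.* This policy covers $u$ with probability $w(p)$. Taking $s=p$ in (6) gives
$$2w(p)\ge z+\mathbf E\sum_tp_t^2Q_{t-1}. \tag{7}$$

Consider the process that equals $1/Q_t$ if the simulation has not covered $u$ after step $t$, and $0$ otherwise. It is a supermartingale starting at $1$. Let $\beta$ be the probability that $Q_t$ falls below $1/41$ while $u$ is still uncovered. Stopping at that time, or at the end of the walk, gives $1\ge41\beta+(1-z-\beta)$. Thus $\beta\le z/40$.

With probability at least $b-\beta$, the point is first covered by a large element at a step with $Q_{t-1}\ge1/41$. The last term of (7) is therefore at least $\varepsilon(b-\beta)/41$. So $w(p)\ge z/2$ always, and
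$$w(p)\ge(\tfrac12+\delta)z\quad\text{if }b\ge z/20,\qquad\text{where }\delta=\varepsilon/3280 .$$

*Policy II.* Put $s_i=0.495p_i$ for small elements and $s_i=0$ for large ones. By (6), $z\le b+(1+1/0.495)w(s)$, so $w(s)\ge0.33(z-b)$.

A set of at most $200$ small elements covers $u$ with probability at least $(1-200\varepsilon)\sum p_i=0.99\sum p_i$. Averaging over its two sides, a piece therefore fails to cover $u$ with probability at most $1-\sum s_i\le\prod(1-s_i)$, where $i$ ranges over the piece. An edge of $S\cap S'$ fails with probability $1-p_i\le(1-s_i)^2$.

Given $S$, $S'$ and the set $U$ of undeleted edges, the coverage probability is thus at least
$$1-\prod_{i\in S\cap U}(1-s_i)\prod_{i\in S'\cap U}(1-s_i).$$
This is a monotone submodular function of $U$ that vanishes on the empty set. Each edge lies in $U$ with probability at least $0.99$. Summing marginal values in a fixed order shows that at least $0.99$ of the function's full value is retained in expectation.

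By independence of the walks and concavity, Policy II covers $u$ with probability at least
$$0.99\big(1-(1-w(s))^2\big)\ge0.99(1-0.67^2)(z-b).$$
This is at least $0.51z$ if $b\le z/20$.

*The mixture.* Run Policy II with probability $\delta$ and Policy I otherwise. If $b\le z/20$, then $u$ is covered with probability at least $(\frac12+0.01\delta)z$. If $b>z/20$, it is covered with probability at least $(1-\delta)(\frac12+\delta)z$, which is no smaller. Summing over points with their weights gives $\mathrm{OPT_{NA}}\ge(\frac12+0.01\delta)\mathrm{OPT_A}$. ∎

## 6. Discussions

Single knapsacks are not closed under direct sums, so Theorem 2 does not apply to them. We now consider budget constraints directly. All sizes are deterministic and all capacities are $1$.

Both results use the following sizes. For a small $\omega>0$, let $W_j=\sum_{i=1}^j2^i\omega$. Alongside an element of size $1-W_j$, the elements of sizes $2\omega,\dots,2^j\omega$ all fit together. No element of size $2^i\omega$ with $i>j$ fits.

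### 6.1. Separate Budgets

**Theorem 5 (Disjoint Knapsacks).** *The adaptivity gap for direct sums of arbitrarily many knapsack constraints is at least $1+2/e$.*

*Proof.* Use the example of Section 3.1. At each site, give $R_i$ size $2^i\omega$ and each sweep in $B_j$ size $1-W_j$, where $W_r<1/2$. Put the sweeps of $B_*$ in their own knapsack, each with size $1$. This represents the constraint exactly.

Let $C=2r/(r-1)$, and choose
$$\eta=1,\quad x_j=\frac jr,\quad t_j=C(1-x_j),\quad\rho=\frac1{e+C},\quad\mu=C\rho,\quad\lambda=2\rho .$$
Condition (1) holds with equality. The left side of (2) equals $\rho(e^{1-h}+h)$, which is at least $2\rho$. By Proposition 1, the gap is at least $(e+C)/(e+C-2)$. Let $r\to\infty$. ∎

### 6.2. A Single Budget

**Theorem 6 (One Knapsack).** *The adaptivity gap for a single knapsack constraint is at least $1.588$.*

*Proof.* Start from the tight example of Asadpour and Nazerzadeh (2016, Lemmas 1 and 2). It has $m$ points, which we give weight $1/m$ each. Every point has $m^2$ elements that cover it with probability $1/m$. We call these elements *ordinary*. With $k=m^2$ selections, an adaptive policy obtains $1-o(1)$, while a fixed set obtains at most $1-1/e+o(1)$.

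Fix $J$ and put $s_j=1-j/(5J)$ for $0\le j\le J$. For each $1\le j\le J$, add two elements.

- Element $G_j$ has size $2^j\omega$, covers all $m$ points, and succeeds with probability $1-s_j/s_{j-1}$.
- Element $D_j$ has size $1-W_j$, always succeeds, and covers a new private point of weight $s_j-0.8/e$.

Choose $\omega$ so that $W_J<1/(k+1)$, and give each ordinary element size $(1-W_J)/k$.

A feasible set containing $D_j$ can contain in addition only $G_1,\dots,G_j$. Its value is at most $(1-s_j)+(s_j-0.8/e)$. Any other feasible set has at most $k$ ordinary elements. Since all the $G_j$ fail with probability $0.8$, its value is at most $1-0.8/e+o(1)$. Hence $\mathrm{OPT_{NA}}\le1-0.8/e+o(1)$.

Now consider the policy that tries $G_1,G_2,\dots$ in order. If the first success is $G_j$, which has probability $1/(5J)$, it selects $D_j$ and stops. If all fail, it runs the adaptive policy on $k$ ordinary elements. This policy is feasible. As $m\to\infty$ and then $J\to\infty$, its value tends to $1+0.2(0.9-0.8/e)$. The gap is therefore at least
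$$\frac{1.18-0.16/e}{1-0.8/e}>1.588 .\qquad\blacksquare$$

## 7. Concluding Remarks

Among classes closed under minors, direct sums and parallel copies, the $e/(e-1)$ guarantee holds exactly for classes of matroids. It also fails for a single knapsack. For 2-extendible systems, the gap is as large as it is for arbitrary downward-closed constraints.

The exact gaps for matchings and for one knapsack remain open, and we have no reason to believe that $1.588$ is optimal for either. We also do not know whether Theorem 4 extends to all monotone submodular objectives, or whether the intersection of some fixed number of matroids already has gap $2$.

## Appendix. Proofs

*Proof of Lemma 1.* Put each site of the target group in $A_v$ independently with probability $1-\eta$. Each expression in the lemma is then an average of $M$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, it violates its bound with probability at most $2\exp(-M^{1/3}/2)$. There are $(r+1)N^2M$ sweeps, so a union bound succeeds for large $M$. ∎

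*Proof of Lemma 4.* Call a pair $(A,B)$ of independent sets *bad* if $|B|=|A|+1$ and no element of $B\setminus A$ can be added to $A$. A non-matroid has a bad pair. Choose one minimizing $d=|A\setminus B|$. Clearly $d\ge1$.

Suppose $d\ge2$, and take $a\in A\setminus B$ and $b_0\in B\setminus A$. By minimality, $(A-a,B-b_0)$ is not bad, so $A-a+b$ is independent for some $b\in B\setminus A$. Likewise, $(A-a+b,B)$ is not bad, so $A-a+b+b'$ is independent for another $b'\in B\setminus A$. But then $(A,A-a+b+b')$ is a bad pair with difference $1$, a contradiction.

Hence $A\setminus B=\{a\}$ and $B\setminus A=\{b,b'\}$. Contract $A\cap B$ and delete everything except $a,b,b'$. The maximal independent sets of this minor are $\{a\}$ and $\{b,b'\}$, as required. ∎
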